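# Beating the $\sqrt m$ Approximation Ratio for Unweighted Label Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Label Cut* problem, every edge of a graph carries one label, and we look for the fewest labels whose edges, once deleted, separate a source $s$ from a sink $t$. The first approximation algorithm for this problem had ratio $O(\sqrt m)$, where $m$ is the number of edges. To our knowledge, no ratio $o(\sqrt m)$ has been published since. We show that, for labels of unit weight, Label Cut can be approximated within
$$O\big(\sqrt m\,/\,2^{(\log m)^{1/6}}\big)$$
in all directed and undirected graphs. The algorithm is randomized, always achieves this ratio, and runs in expected polynomial time. The factor saved exceeds every power of $\log m$, although it is less than every fixed power of $m$. The proof has two parts. First, we show that an unknown optimal cut can be confined, up to small errors, to a few small regions taken from a computable family. Second, we recurse on these regions so that the number of relevant optimal labels halves at each step, and we round a linear program that describes the whole recursion.

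## 1 Introduction

The edges of a network often fail, or can be disabled, in groups. In the attack graphs of Jha, Sheyner and Wing [9], one countermeasure removes all transitions that use a given attack. In the shared risk model of Coudert et al. [4], one physical fault removes many logical links. In both settings one asks how few groups are enough to separate two given vertices.

Formally, we are given a directed or undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, two distinct vertices $s,t$, a label set $L$, and one label $l(e)\in L$ for each edge $e$. Parallel edges are allowed. For $U\subseteq L$, let $G-U$ be the graph obtained by deleting all edges with labels in $U$. We call $U$ a *label cut* if $G-U$ has no $s$-$t$ path. The (unweighted) Label Cut problem asks for a label cut of minimum cardinality, which we denote by $\mathrm{OPT}$.

### 1.1 Related Works

Zhang, Tang, Zhao, Cai and Li [16] gave an $O(\sqrt m)$-approximation algorithm, which also handles weighted labels. They proved that approximation within $2^{\log^{1-o(1)} m}$ is **NP**-hard (see also [4]), and asked for improvements of both bounds.

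Tang and Zhang [11] obtained the ratios $O(\sqrt{m/\mathrm{OPT}})$ and, for simple graphs, $O(n^{2/3}/\mathrm{OPT}^{1/3})$. Combinatorial versions of these algorithms appear in [14], and the weighted problem is treated in [13]. On sparse graphs with a small optimum, these ratios remain close to $\sqrt m$. Enumeration takes polynomial time only for constant $\mathrm{OPT}$, and the problem is W[2]-hard with this parameter [6]. Zhang and Tang [15] showed that the natural linear program has integrality gap $\Omega(m^{1/3-\epsilon})$.

The number of labels on an edge set is a monotone submodular function. For general such costs, given by an oracle, Jegelka and Bilmes [8] showed that polynomially many queries cannot beat the square-root ratio by more than a logarithmic factor, even in sparse graphs. A larger gain must therefore use more than submodularity.

For some related problems of bounded depth, square-root ratios have been improved to cube-root ratios. Examples are Label Cover [2] and Red-Blue Set Cover [3]. Label Cut, however, encodes monotone formulas of arbitrary depth already in series-parallel graphs.

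### 1.2 Our Results

We give a Las Vegas algorithm for unweighted Label Cut, in directed and undirected graphs, with ratio $O(\sqrt m/2^{(\log m)^{1/6}})$ and expected polynomial running time (Theorem 5.1). We do not improve the exponent $1/2$, and we do not treat weighted labels. The result is asymptotic: its hidden constants, including the degree of the running time, are very large.

The difficult case is that of a small optimal solution $S$. Long paths can be cut cheaply, so it suffices to cut the paths with at most $h$ edges, where $h$ is slightly above $\sqrt m$. Threshold rounding does this with about $h|S|$ labels, and we have to save a factor on this bound.

Firstly, we associate with every label small subgraphs, called its *regions*, at many scales. Up to small errors, each short path crosses the optimal cut inside a region of a label of $S$. The reason is that balls in a metric on $n$ points cannot grow quickly at many scales, a counting argument familiar from metric embeddings [5].

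Secondly, we use a dichotomy. If more than half of the relevant labels of $S$ occur often in one region, we buy all the labels that occur often in that region, which is cheap. Otherwise we pass to the regions and to much shorter paths. In both cases the number of relevant labels halves. This step follows the pattern of Yannakakis's protocol for the clique versus independent set problem [12]. The idea of guessing an element of the optimum and restricting to its neighborhood also appears in [3].

Thirdly, since $S$ is unknown, we describe all choices of the recursion by one linear program, in the spirit of lifted relaxations [10]. We solve and round it by the round-or-cut method [1].

## 2 Preliminaries

We assume that $G$ is directed, because an undirected edge can be replaced by two opposite edges with the same label. We also assume that $\mathrm{OPT}\ge1$, $n\le 2m$ and $|L|\le m$. Paths are directed and simple, and $|P|$ is the number of edges of $P$. For a nonnegative function $x$, we write $\|x\|$ for the sum of its values and $x(P)$ for its sum over the edges of $P$. Logarithms have base 2.

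Throughout, $m$ exceeds a sufficiently large absolute constant. Smaller instances are solved by enumeration. We set
$$\kappa=\lceil(\log m)^{1/6}\rceil,\qquad r=2^\kappa,\qquad k=r^2,\qquad N=\lceil\sqrt m\,\rceil .$$
Our target ratio is $O(N/r)$. The auxiliary parameters are
$$W=2^{9\kappa^2},\quad M=W^{\kappa^2},\quad J=320\kappa^2,\quad D=2\kappa+2,\quad j_0=2JD,\quad f=\frac NW,\quad \varepsilon=\frac{r^7N}{W}.$$
For each *scale* $j\in\{0,\dots,j_0\}$, let
$$\lambda_j=W^{2j},\qquad R_j=W\lambda_j,\qquad \rho_j=8\lambda_j/W,\qquad X_j=WM^2R_j .$$
Then $\rho_j=8R_{j-1}$ for $j\ge 1$, and $M^{\kappa^2}\ge n$. The numbers $W,M,\lambda_j,R_j,X_j$ are all at most $2^{O(\kappa^5)}=m^{o(1)}$, while $r$ exceeds any fixed power of $\log m$. For $j\ge2J$ we write $\mathcal J(j)=\{j-2J+1,\dots,j-J\}$.

We use the ellipsoid method in the following standard form.

**Theorem 2.1 ([7, Chapter 6])** *Suppose that an oracle, given a rational point of $\mathbb R^p$, either stops or returns a linear inequality of encoding length at most $b$ that the point violates. There is an algorithm that makes $\mathrm{poly}(p,b)$ steps and queries, after which either the oracle has stopped or the returned inequalities have no common solution.*

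Instances with a large optimum are handled as in [11, 14].

**Lemma 2.1** *In polynomial time we can find a label cut that has size at most $2(N/r)\mathrm{OPT}$ whenever $\mathrm{OPT}>k$.*

**Proof:** Pick every label with more than $N/r$ edges. There are at most $rN\le (N/r)\mathrm{OPT}$ of them. In the remaining graph the optimal labels have at most $(N/r)\mathrm{OPT}$ edges, so a minimum $s$-$t$ cut has at most that many. Pick its labels as well. ■

In Sections 3 and 4 we assume that $\mathrm{OPT}\le k$. Let $L_0$ be the set of labels with more than $rN$ edges, so that $|L_0|\le N/r$. We pick these labels and write $G$ for $G-L_0$, leaving all parameters unchanged.

For the analysis, fix an optimal solution $S$, and let $C$ be the set of vertices reachable from $s$ in $G-S$. Every edge leaving $C$ has its label in $S$. Let $d_C(u,v)=1$ if exactly one of $u,v$ is in $C$, and $d_C(u,v)=0$ otherwise.

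## 3 Localizing the Optimal Cut

Let $\mathcal P$ be the polytope of triples $(z,d,\pi)$ with the following properties. The function $z:L\to[0,1]$ has $\|z\|\le k$. The function $d:V\times V\to[0,1]$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. The function $\pi:V\to[0,1]$ has $\pi(s)=1$ and $\pi(t)=0$. Finally,
$$d(u,v)+\pi(u)-\pi(v)\le 2z(l(e))\qquad\text{for every edge } e=(u,v).\tag{1}$$
Observe that $(\mathbf 1_S,d_C,\mathbf 1_C)\in\mathcal P$.

From a rational point of $\mathcal P$ we compute a *frame*, which consists of the objects defined next. Let $L_1=\{a: z(a)>r^3/N\}$, so that $|L_1|\le N/r$. Let $\delta=(N/r^3)\,d$, and let $B(v,R)=\{u:\delta(u,v)\le R\}$. Give each edge $e=(u,v)$ the *length* $\mathrm{len}(e)=1+\lfloor\delta(u,v)\rfloor$. Any two vertices of a path $Q$ are within $\delta$-distance $\mathrm{len}(Q)$. Summing (1) along a path shows that
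$$\mathrm{len}(P)\le 3|P|\qquad\text{for every $s$-$t$ path $P$ of } G-L_1.\tag{2}$$

For each scale $j\ge1$ we make the following definitions.

- A vertex $v$ is *$j$-good* if $|B(v,5R_j)|\le M|B(v,\rho_j)|$, and *$j$-bad* otherwise.
- The *$j$-centers* form a maximal set of $j$-good vertices with pairwise $\delta$-distances greater than $2\rho_j$. For each $j$-good $v$, we fix a $j$-center $p_j(v)$ with $\delta(v,p_j(v))\le2\rho_j$.
- Two $j$-centers are *neighbors* if their $\delta$-distance is at most $2R_j$.
- For a $j$-center $p$, the set $E_j(p)$ consists of the edges with tail in $B(p,2R_j)$.
- A label $a$ *points to* the $j$-center $p$ if more than $|E_j(p)|/X_j$ edges of $E_j(p)$ have label $a$.
- The *region* $G_j(a)$ is the union of the sets $E_j(p)$ over the $j$-centers $p$ to which $a$ points.

**Lemma 3.1** *For each scale $j\ge1$:*

*(i) every ball of radius $2R_j$ contains at most $M$ of the $j$-centers;*

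*(ii) every edge belongs to $G_j(a)$ for at most $MX_j$ labels $a$;*

*(iii) $|G_j(a)|\le MX_j\,rN$ for every label $a$.*

**Proof:** (i) Among the centers in the ball, let $p_0$ minimize $|B(p,\rho_j)|$. The balls $B(p,\rho_j)$ around these centers are disjoint and lie in $B(p_0,5R_j)$. Since $p_0$ is $j$-good, there are at most $M$ of them.

(ii) By (i), an edge lies in at most $M$ sets $E_j(p)$. At most $X_j$ labels point to each $p$.

(iii) If $a$ points to $p$, then $|E_j(p)|$ is at most $X_j$ times the number of edges of $E_j(p)$ with label $a$. There are at most $rN$ edges with label $a$, and each lies in at most $M$ sets $E_j(p)$. ■

We want a frame in which $C$ seldom separates a vertex from its center, or a center from a neighbor. Let $\deg(v)$ count the incoming and outgoing edges of $v$. With a frame we associate the linear function
$$\varphi(d')=\sum_{j=1}^{j_0}\Bigg(\frac1{\rho_j}\sum_{v\ j\text{-good}}\deg(v)\,d'(v,p_j(v))+\frac1{M^2R_j}\sum_{(p,p')}|E_j(p)|\,d'(p,p')\Bigg),$$
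where $(p,p')$ ranges over the ordered pairs of neighboring $j$-centers. The frame is *suitable* if $\varphi(d_C)<r^4N$.

**Lemma 3.2** *In polynomial time we can compute a list of frames, at least one of which is suitable.*

**Proof:** Evaluate $\varphi$ at the function $d$ from which the frame was built. For each $j$, the first term is at most $4m\cdot r^3/N$. By Lemma 3.1(i), each center has at most $M$ neighbors and $\sum_p|E_j(p)|\le Mm$, so the second term is at most $2m\cdot r^3/N$. Hence $\varphi(d)\le 6j_0r^3N<r^4N$.

Apply Theorem 2.1 with the following oracle. If the query point is outside $\mathcal P$, return a violated constraint of $\mathcal P$. Otherwise build its frame, add the frame to the list, and return the inequality $\varphi(\cdot)\ge r^4N$. The query point violates this inequality, and its encoding length is bounded by a polynomial in $m$ that does not depend on the query.

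This oracle never stops, so the returned inequalities have no common solution. In particular, $(\mathbf 1_S,d_C,\mathbf 1_C)$ violates one of them. As this point lies in $\mathcal P$, the violated inequality comes from a frame, and that frame is suitable. ■

Next we describe how a path crosses the cut. Let $P=v_0v_1\cdots v_\ell$ be a path with edges $e_i=(v_i,v_{i+1})$. The edge $e_i$ is *regular at scale $j$* if

- $\lambda_j-1\le i\le\ell-\lambda_j$, and
- the subpath $v_{i-\lambda_j+1}\cdots v_{i+\lambda_j}$ has length at most $R_j$ and contains at most $\lambda_j/4$ vertices that are $j$-bad.

Let $\mathrm{Irr}_j(P)$ be the set of edges of $P$ that are regular at no scale in $\mathcal J(j)$. The next lemma holds in every frame. Its proof is in the Appendix.

**Lemma 3.3** *Let $2J\le j\le j_0$ and $h\ge\lambda_j$. If $\mathrm{len}(P)\le h$, then $|\mathrm{Irr}_j(P)|\le rh/W$.*

A *$j$-piece* of $P$ is a subpath $Q$ such that $0<|Q|<2\lambda_j$, $\mathrm{len}(Q)\le R_j$, and the first vertex of $Q$ is $j$-good.

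**Lemma 3.4** *For a suitable frame there is a function $x^*:E\to\mathbb R_{\ge0}$ with $\|x^*\|\le\varepsilon$ and the following property. Let $2J\le j\le j_0$, and let $P$ be a path that starts in $C$ and ends outside $C$. Then at least one of the following holds.*

*(a) Some edge of $\mathrm{Irr}_j(P)$ has its label in $S$.*

*(b) $x^*(P)\ge1$.*

*(c) There are $j'\in\mathcal J(j)$, $a\in S$, and at least $\lambda_{j'}^2/64$ different $j'$-pieces of $P$, each of which ends outside $C$ and starts at a vertex $u\in C$ such that $a$ points to $p_{j'}(u)$.*

**Proof:** We first define $x^*$. For any scale $j\ge1$, call a $j$-good vertex $v$ *$j$-spoiled* if $d_C(v,p_j(v))=1$. Call a $j$-center $p$ *split* if it has a neighbor $p'$ with $d_C(p,p')=1$. Call an edge $e$ *stray* if $l(e)\in S$ and, for some $j$, we have $e\in E_j(p)$ for a split $j$-center $p$ to which $l(e)$ does not point. Put
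$$x^*(e)=\mathbf 1[e\text{ is stray}]+\sum_{j=1}^{j_0}\frac8{\lambda_j}\cdot(\text{number of $j$-spoiled ends of }e).$$
The number of stray edges is at most
$$\sum_j\sum_{p\text{ split}}k|E_j(p)|/X_j\le (k/W)\,\varphi(d_C).$$
Since $8/\lambda_j=64/(W\rho_j)$, the second part of $x^*$ has total at most $(64/W)\varphi(d_C)$. Thus $\|x^*\|\le(k+64)r^4N/W\le\varepsilon$.

Now let $P=v_0\cdots v_\ell$ be as in the statement. Give the vertices of $C$ the value $+1$ and all others the value $-1$. Choose $i\in\{0,\dots,\ell\}$ to maximize the total value of $v_0,\dots,v_i$. Then $i<\ell$, $v_i\in C$ and $v_{i+1}\notin C$, so the label $a=l(e_i)$ is in $S$. By maximality, every subpath ending at $v_i$ has at least half of its vertices in $C$. Likewise, every subpath starting at $v_{i+1}$ has at least half of its vertices outside $C$.

Suppose that (a) and (b) fail. Then $e_i$ is regular at some scale $j'\in\mathcal J(j)$. Write $\lambda=\lambda_{j'}$. Since (b) fails, $e_i$ is not stray and $P$ has fewer than $\lambda/8$ vertices that are $j'$-spoiled. Hence at least $\lambda/2-\lambda/4-\lambda/8=\lambda/8$ vertices $u$ among $v_{i-\lambda+1},\dots,v_i$ are $j'$-good, not $j'$-spoiled, and in $C$. In the same way, at least $\lambda/8$ vertices $v$ among $v_{i+1},\dots,v_{i+\lambda}$ are $j'$-good, not $j'$-spoiled, and outside $C$.

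For each such pair $u,v$, the subpath from $u$ to $v$ is a $j'$-piece. The centers $p_{j'}(u)\in C$ and $p_{j'}(v)\notin C$ are within distance $R_{j'}+4\rho_{j'}\le2R_{j'}$, so $p_{j'}(u)$ is split. The vertex $v_i$ is within distance $R_{j'}+2\rho_{j'}$ of $p_{j'}(u)$, so $e_i\in E_{j'}(p_{j'}(u))$. Because $e_i$ is not stray, $a$ points to $p_{j'}(u)$. This proves (c). ■

## 4 A Linear Program for the Recursion

Fix a frame. We build a rooted tree whose construction does not depend on $S$. Each node $\nu$ has a subgraph $H_\nu$ of $G$, viewed as an edge set, a scale $j_\nu$, and a length bound $h_\nu\ge\lambda_{j_\nu}$. A label is *frequent* in a subgraph if it has more than $f$ edges there.

The root has depth 0, graph $G-L_1$, scale $j_0$ and bound $3rN$. Any other node $\nu$ is a leaf if its depth is $D$ or $|H_\nu|\le f$. A node $\nu$ that is not a leaf has the following children.

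- **Zoom children.** For each $j\in\mathcal J(j_\nu)$, each power of two $b\in[\lambda_j,R_j]$, and each label $a$, there is a child $c=(j,b,a)$ with graph $H_\nu\cap G_j(a)$, scale $j$ and bound $b$. We put $B_c=\emptyset$. This child *serves* the pair $(u,v)$ if $u$ is $j$-good and $a$ points to $p_j(u)$.
- **Purchase children.** These exist only if $\nu$ is not the root. For each $j\in\mathcal J(j_\nu)$ and each label $a$ with $|H_\nu\cap G_j(a)|>f$, there is a child $c=(j,a)$. Let $B_c$ be the set of labels frequent in $H_\nu\cap G_j(a)$. The child has graph $H_\nu-B_c$, scale $j_\nu$ and bound $h_\nu$. It serves every pair.

The scale drops by less than $2J$ per level, so $j_\nu\ge2J$ at every internal node, as the definition requires. For both kinds of children we have the following property.

(★) *If a child $c$ of $\nu$ serves $(u,v)$, then every $u$-$v$ path of $H_\nu-B_c$ of length at most $h_c$ is a path of $H_c$.*

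This is immediate for a purchase child. For a zoom child, the path stays within distance $R_j+2\rho_j\le 2R_j$ of $p_j(u)$, so its edges belong to $E_j(p_j(u))\subseteq G_j(a)$.

**Lemma 4.1** *Every non-root node $c$ has $|B_c|\le h_c/W$. Every node $\nu$ has $h_\nu\le m$ and at most $m^2$ children. The tree has polynomial size.*

**Proof:** For a purchase child $c=(j,a)$ of $\nu$, Lemma 3.1(iii) gives
$$|B_c|\le MX_jrN/f=rW^3M^3\lambda_j\le W^{2J-1}\lambda_j\le\lambda_{j_\nu}/W\le h_c/W.$$
Every length bound is at most $\max\{3rN,R_{j_0}\}\le m$. For each $j$ there are $9\kappa^2+1\le J$ values of $b$, so a node has at most $(J^2+J)m\le m^2$ children.

If $\nu$ is not the root, then $H_\nu$ lies in a single region, so $|H_\nu|/f\le2^{O(\kappa^5)}$. By Lemma 3.1(ii), the number of pairs $(j,a)$ with $|H_\nu\cap G_j(a)|>f$ is at most $\sum_jMX_j|H_\nu|/f\le2^{O(\kappa^5)}$. Thus at most $2^{O(\kappa^5)}$ children of $\nu$ are internal. The number of internal nodes is therefore at most $m^2\cdot2^{O(\kappa^5D)}=m^{O(1)}$, and the same kind of bound holds for the whole tree. ■

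We group the children of a node into *classes*. The purchase children form class $0$, and the zoom children with given $j$ and $b$ form class $(j,b)$. All members of a class have the same length bound.

For each node $\nu$, the linear program has variables $\mu_\nu\in[0,1]$, $x_\nu(e)\ge0$ for $e\in E$, $z_\nu(a)\ge0$ for $a\in L$, and $y_\nu(u,v)\in[0,\mu_\nu]$ for $u,v\in V$. Informally, $\mu_\nu$ says that the recursion visits $\nu$, $z_\nu$ describes the labels, $y_\nu$ describes the separated pairs, and $x_\nu$ pays for errors edge by edge.

For a class $K$, let $Y^K_\nu(u,v)$ be the sum of $y_c(u,v)$ over the children $c$ of $\nu$ in class $K$ that serve $(u,v)$. For a $j$-piece $Q$ from $u$ to $v$, let $b_j(Q)$ be the least power of two that is at least $\max\{\lambda_j,\mathrm{len}(Q)\}$. Put $Y_\nu^j(Q)=Y_\nu^{(j,\,b_j(Q))}(u,v)$.

The explicit constraints are the bounds on the variables, together with
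$$y_{\rm root}(s,t)=1,\qquad\|x_\nu\|\le\varepsilon\mu_\nu,\qquad\|z_\nu\|\le k\mu_\nu,\qquad\sum_{c\text{ child of }\nu}\mu_c\le kJ^2\mu_\nu .\tag{3}$$
In addition, there is a constraint for every node $\nu$ and every $u$-$v$ path $P$ of $H_\nu$ with $\mathrm{len}(P)\le h_\nu$. If $\nu$ is a leaf, it is
$$y_\nu(u,v)\le x_\nu(P).\tag{4}$$
Otherwise it is
$$y_\nu(u,v)\le x_\nu(P)+\sum_{e\in\mathrm{Irr}_{j_\nu}(P)}z_\nu(l(e))+Y^0_\nu(u,v)+\sum_{j\in\mathcal J(j_\nu)}\frac{64}{\lambda_j^2}\sum_{Q\ j\text{-piece of }P}Y^j_\nu(Q).\tag{5}$$
All constraints have polynomial encoding length.

**Lemma 4.2** *If the frame is suitable, then the linear program is feasible.*

**Proof:** For a subgraph $H$, let $Z(H)$ be the number of labels of $S$ that are frequent in $H$. We declare some nodes *active*. The root is active, and so are all its children $(j,b,a)$ with $a\in S$. At any other active internal node $\nu$ we distinguish two cases.

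1. If $Z(H_\nu\cap G_j(a))>Z(H_\nu)/2$ for some $j\in\mathcal J(j_\nu)$ and $a\in S$, then the purchase child $(j,a)$ exists. We activate one such child.
2. Otherwise we activate all zoom children $(j,b,a)$ with $a\in S$.

In both cases, every activated child $c$ has $Z(H_c)\le Z(H_\nu)/2$. So an active node of depth $D$ has $Z\le k/2^{D-1}<1$. Consequently, at every active leaf $\nu$, at most $kf\le\varepsilon$ edges of $H_\nu$ have labels in $S$.

Set all variables of inactive nodes to zero. For an active $\nu$, set $\mu_\nu=1$ and $z_\nu=\mathbf 1_S$, and let $y_\nu(u,v)$ indicate that $u\in C$ and $v\notin C$. At an active leaf, let $x_\nu$ indicate the edges of $H_\nu$ with labels in $S$. At an active internal node, let $x_\nu$ be the function $x^*$ of Lemma 3.4. Then (3) and (4) hold.

It remains to check (5) when its left side is 1. If a purchase child is active, then $Y^0_\nu(u,v)=1$. Otherwise all zoom children with labels in $S$ are active, and we apply Lemma 3.4. In case (a), (b) or (c), respectively, the second, first or fourth term on the right of (5) is at least 1. ■

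## 5 An $O(\sqrt m/2^{(\log m)^{1/6}})$-Approximation Algorithm for Label Cut

Fix a point that satisfies the explicit constraints. A *$\tau$-cover* of a node $\nu$ is a pair $(U,x)$, with $U\subseteq L$ and $x:E\to\mathbb R_{\ge0}$, such that $x(P)\ge1$ for every $u$-$v$ path $P$ of $H_\nu-U$ with $\mathrm{len}(P)\le h_\nu$ and $y_\nu(u,v)\ge\tau$. Its *size* is
$$\mathrm{size}_\nu(U,x)=\frac{W|U|}{h_\nu}+\frac{\|x\|}{\varepsilon}.$$
Edge lengths are positive integers and $h_\nu\le m$. Hence dynamic programming tests in polynomial time whether a pair is a $\tau$-cover, and finds an offending path if it is not.

Let $\Theta_i=\{2^{-g}: g=0,1,\dots,4i\lceil\log m\rceil\}$.

**Lemma 5.1** *In expected polynomial time we can find either a violated constraint (4) or (5), or the following: for every node $\nu$, of depth $i$, and every $\tau\in\Theta_i$, a $\tau$-cover of $\nu$ of size at most $r^{4(D-i)}\mu_\nu/\tau$.*

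**Proof:** We process the nodes from the leaves upward. For each $\nu$ and $\tau$ we construct a pair of the required size. We show that every offending path for this pair violates its constraint. So we can test the pair, and stop with a violated constraint if the test fails.

At a leaf, the pair $(\emptyset,x_\nu/\tau)$ has these properties by (3) and (4).

Let $\nu$ be an internal node of depth $i$. Write $h=h_\nu$, $A=r^{4(D-i-1)}$ and $\Gamma=\lceil\log m\rceil^2$. An *item* is a pair $(c,\theta)$, where $c$ is a child of $\nu$, $\theta\in\Theta_{i+1}$ and $\theta\le\mu_c$. Let $(U_{c,\theta},x_{c,\theta})$ be the $\theta$-cover already found for $c$, with $B_c$ added to its label set. By Lemma 4.1,
$$\mathrm{size}_c(U_{c,\theta},x_{c,\theta})\le A\mu_c/\theta+1\le2A\mu_c/\theta.\tag{6}$$

*Construction.* For a class $K$ with length bound $b$, put $\eta_K=\tau b/(\Gamma h)$. Select each item $(c,\theta)$ of class $K$ independently with probability $\min\{1,\theta/\eta_K\}$, and give it the weight $\max\{\theta,\eta_K\}$ if it is selected. Its expected weight is thus $\theta$. Let $x^K$ be the weighted sum of the functions $x_{c,\theta}$ over the selected items of class $K$. Define
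$$U=\Big\{a: z_\nu(a)\ge\frac{\tau W}{4rh}\Big\}\ \cup\bigcup_{(c,\theta)\text{ selected}}U_{c,\theta},\qquad x=\frac2\tau\Big(x_\nu+512\sum_Kx^K\Big).$$

*Size.* By (3), the first set in $U$ and the term $2x_\nu/\tau$ contribute at most $(4r^3+2)\mu_\nu/\tau$ to the size. In expectation, an item $(c,\theta)$ contributes at most
$$\frac{\Gamma+1024}{\tau}\cdot\theta\cdot\mathrm{size}_c(U_{c,\theta},x_{c,\theta}).$$
Using (6), (3) and $k=r^2$, we obtain
$$\mathbb E[\mathrm{size}_\nu(U,x)]\le\Big(4r^3+2+2A(\Gamma+1024)\,|\Theta_{i+1}|\,kJ^2\Big)\frac{\mu_\nu}\tau\le\frac{r^4A}2\cdot\frac{\mu_\nu}\tau .$$
So the size is as required with probability at least $1/2$.

*Concentration.* For a class $K$ and a pair $(u,v)$, let $\omega^K(u,v)$ be the total weight of the selected items $(c,\theta)$ of class $K$ such that $c$ serves $(u,v)$ and $\theta\le y_c(u,v)$.

The least element $\theta_{\min}$ of $\Theta_{i+1}$ is at most $\tau/m^4$, so $m^2\theta_{\min}\le\eta_K$. A child $c$ with $y_c(u,v)\ge\theta_{\min}$ has an item with $y_c(u,v)/2\le\theta\le y_c(u,v)$. As there are at most $m^2$ children,
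$$\mathbb E[\omega^K(u,v)]\ge\big(Y^K_\nu(u,v)-\eta_K\big)/2.$$
For a sum $T$ of independent $0/1$ variables, the Chernoff bound gives $\Pr[T<\mathbb E[T]/2-\beta]\le e^{-\beta}$ for all $\beta>0$. Every item of class $K$ whose selection is uncertain has weight $\eta_K$ when selected. Take $\beta=3\log m$ and a union bound over at most $(J^2+1)n^2$ choices. With probability at least $3/4$,
$$Y_\nu^K(u,v)\le4\omega^K(u,v)+13\eta_K\log m\qquad\text{for all }K,u,v.\tag{7}$$
We repeat the selection until both the size bound and (7) hold. This takes at most four attempts in expectation.

*Covering.* Consider a $u$-$v$ path $Q$ of $H_\nu-U$ whose length is at most the bound of class $K$. For each item $(c,\theta)$ counted in $\omega^K(u,v)$, property (★) shows that $Q$ is a path of $H_c-U_{c,\theta}$, and hence $x_{c,\theta}(Q)\ge1$. Thus $\omega^K(u,v)\le x^K(Q)$, and (7) gives
$$Y_\nu^K(u,v)\le4x^K(Q)+13\eta_K\log m.\tag{8}$$

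Now let $P$ be a $u$-$v$ path of $H_\nu-U$ with $\mathrm{len}(P)\le h$ and $y_\nu(u,v)\ge\tau$. Suppose that (5) holds for $P$. We bound the last three terms on its right side.

By Lemma 3.3 and the definition of $U$, the sum over $\mathrm{Irr}_{j_\nu}(P)$ is at most $\tau/4$. By (8), $Y^0_\nu(u,v)\le4x^0(P)+13\tau/\log m$.

For the last term, fix $j$. The path $P$ has at most $2\lambda_jh$ different $j$-pieces, and each edge lies in at most $2\lambda_j^2$ of them. Therefore
$$\sum_Qb_j(Q)\le\sum_Q\big(\lambda_j+2\,\mathrm{len}(Q)\big)\le6\lambda_j^2h .$$
Applying (8) to every $j$-piece yields
$$\frac{64}{\lambda_j^2}\sum_QY_\nu^j(Q)\le512\sum_bx^{(j,b)}(P)+\frac{4992\,\tau}{\log m}.$$
Since $J=O((\log m)^{1/3})$, we have $(13+4992J)/\log m\le1/4$. Substituting these bounds into (5), we get
$$\tau\le x_\nu(P)+512\sum_Kx^K(P)+\tau/2 .$$
This says that $x(P)\ge1$. Hence every offending path violates (5). ■

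We can now state the algorithm. It does not need to know whether $\mathrm{OPT}\le k$.

**Algorithm $\mathcal A$**

1. Record the label cut of Lemma 2.1.
2. Compute $L_0$ and **let** $G\leftarrow G-L_0$.
3. **for** each frame in the list of Lemma 3.2 **do**
   - a. Build the tree and the linear program of Section 4.
   - b. Run the algorithm of Theorem 2.1. At each query, return a violated explicit constraint if there is one. Otherwise apply Lemma 5.1, and either return the constraint that it finds or stop with a $1$-cover $(U,x)$ of the root.
   - c. If a cover was found, compute a minimum $s$-$t$ cut in $G-(L_1\cup U)$, and let $L_2$ be its set of labels. Record $L_0\cup L_1\cup U\cup L_2$.
4. **endfor**
5. **return** the smallest recorded set.

**Theorem 5.1** *For Label Cut with unit label weights, in a directed or undirected graph with $m$ edges, Algorithm $\mathcal A$ runs in expected polynomial time and always returns a label cut of size*
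$$O\big(\sqrt m/2^{(\log m)^{1/6}}\big)\cdot\mathrm{OPT}.$$

**Proof:** Every recorded set is a label cut of the input graph. The time bounds in Theorem 2.1 and Lemmas 3.2, 4.1 and 5.1 hold for any value of $\mathrm{OPT}$, so the expected running time is polynomial. If $\mathrm{OPT}>k$, the ratio follows from Lemma 2.1.

Suppose that $\mathrm{OPT}\le k$. By Lemma 3.2, some frame in the list is suitable. By Lemma 4.2, its linear program is feasible. The inequalities returned in step 3.b then have a common solution, so that step must stop with a $1$-cover $(U,x)$ of the root.

This cover has size at most $r^{4D}=2^{8\kappa^2+8\kappa}$. Since $W=2^{9\kappa^2}$,
$$|U|\le r^{4D}\cdot\frac{3rN}W\le\frac Nr,\qquad\|x\|\le r^{4D}\cdot\frac{r^7N}W\le\frac Nr .$$
Let $x'(e)=x(e)+1/(rN)$, so that $\|x'\|\le2N/r$. Consider any $s$-$t$ path $P$ of $G-(L_1\cup U)$. If $|P|>rN$, then $x'(P)\ge1$. Otherwise $\mathrm{len}(P)\le3rN$ by (2), and $x(P)\ge1$ because $y_{\rm root}(s,t)=1$.

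Hence this graph has at most $2N/r$ edge-disjoint $s$-$t$ paths, and $|L_2|\le2N/r$ by Menger's theorem. Together with $|L_0|,|L_1|\le N/r$, this shows that the recorded set has size at most $5N/r\le(5N/r)\,\mathrm{OPT}$. ■

## 6 Conclusions

We have shown that $\sqrt m$ is not the best possible ratio for unweighted Label Cut, even up to polylogarithmic factors. Two questions remain open.

The first is whether a ratio $m^{1/2-\epsilon}$ is achievable for a fixed $\epsilon>0$. Our recursion loses a polynomial in $k$ at each of its $\Theta(\log k)$ levels, so it cannot handle an optimum of size $m^{\epsilon}$.

The second is whether the result extends to weighted labels. There an optimal solution may contain very many cheap labels, and our reduction to small $|S|$ does not apply.

## Appendix

### Proof of Lemma 3.3

**Proof:** Let $P=v_0\cdots v_\ell$, so that $\ell\le h$. Put $\lambda^*=\lambda_{j-J}$, which is at most $h/W$.

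A *$g$-block* is a set of $4\lambda_g$ consecutive integers starting at a multiple of $4\lambda_g$. Blocks of different scales are nested or disjoint. A $g$-block is *long* if the edges $e_i$ with $i$ in the block have total length greater than $R_g$. There are at most $h/R_g$ long $g$-blocks, and they contain at most $4h/W$ indices.

Discard every index that lies in a long $g$-block for some $g$ with $j-2J\le g\le j-J$. Also discard the edge indices $i<\lambda^*-1$ and $i>\ell-\lambda^*$. In total, at most $(4J+6)h/W$ indices are discarded. Call a remaining index $i$ *marked* if $e_i\in\mathrm{Irr}_j(P)$. It suffices to show that at most $2h/W$ indices are marked, because $4J+8\le r$.

Let $I$ be the union of the $(j-J)$-blocks that meet $\{0,\dots,\ell\}$. Then $|I|\le2h$. Call an index $i\le\ell$ *$g$-bad* if $v_i$ is $g$-bad. For $i\in I$ and $g\in\mathcal J(j)$, define $\xi_g(i)$ as follows.

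- Suppose that the $g$-block of $i$ has more than $\lambda_g/4$ indices that are $g$-bad. Then $\xi_g(i)=1/2$ if the $(g-1)$-block of $i$ contains a $g$-bad index, and $\xi_g(i)=1$ otherwise.
- Suppose that it has at most $\lambda_g/4$ such indices. Then $\xi_g(i)=0$ if $i$ is in the middle half of its $g$-block, and $\xi_g(i)=1$ otherwise.

The function $\xi_g$ is constant on $(g-1)$-blocks. Its average over any $g$-block is at most $31/32$: in the first case it equals $1/2$ on at least $1/16$ of the block, and in the second case it vanishes on half of the block. Averaging from the smallest scale to the largest gives
$$\sum_{i\in I}\ \prod_{g\in\mathcal J(j)}\xi_g(i)\le2h\,(31/32)^J\le2h\cdot2^{-10\kappa^2}.\tag{9}$$

Now let $i$ be marked. None of its factors is zero. Indeed, if $\xi_g(i)=0$, then the indices $i-\lambda_g+1,\dots,i+\lambda_g$ all lie in $\{0,\dots,\ell\}$ and in the $g$-block of $i$. That block is not long and has at most $\lambda_g/4$ indices that are $g$-bad. So $e_i$ would be regular at scale $g$, a contradiction.

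Let $g_1>\dots>g_p$ be the scales with $\xi_g(i)=1/2$. For each $q$, choose a $g_q$-bad vertex $w_q$ whose index lies in the $(g_q-1)$-block of $i$. For $q<p$, this block also contains the index of $w_{q+1}$, and it is not long. Hence $\delta(w_q,w_{q+1})\le R_{g_q-1}$, and so
$$B(w_{q+1},5R_{g_{q+1}})\subseteq B(w_q,6R_{g_q-1})\subseteq B(w_q,\rho_{g_q}).$$
Since $w_q$ is $g_q$-bad, $|B(w_q,5R_{g_q})|>M|B(w_q,\rho_{g_q})|$. Chaining these relations gives $n\ge M^p$, and therefore $p\le\kappa^2$.

Thus every marked index contributes at least $2^{-\kappa^2}$ to the sum in (9). The number of marked indices is at most $2h\cdot2^{-9\kappa^2}=2h/W$, as required. ■
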